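# A Sharp Threshold for the Solution Path of the Weighted Mnet Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted Mnet penalty of Kim and Jeon [2014] and Kim [2014] weights each covariate by its total absolute correlation with all covariates. We ask how much ridge penalty is needed before these weights make the solution path simple for every data set. The answer is governed by the convexity margin $\mu$, which is the ridge parameter minus the concavity of the weighted minimax concave penalty (MCP). If $\mu\ge2$, a selected covariate never leaves the least squares path, and the path has at most $2p+1$ segments, whatever the correlations. If $0<\mu<2$, the longest path over standardized designs has $2^{p-\Theta(\sqrt p)}$ segments. For finite $p$, the critical margin for nestedness is $2-2^{-(1+o(1))\sqrt{\gamma\log_2p}}$, where $\gamma=1$ for the MCP and $\gamma=2$ for its $l_1$ limit. The nestedness theorem extends to twice differentiable convex losses, and its constant is sharp for the logistic and exponential losses.

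**Keywords:** weighted Mnet penalty, solution path, nested models, strong rule, phase transition

# Chapter 1. Introduction

## 1.1 Overview

Sparse penalized estimators are usually computed along a path of tuning parameters, and the order in which covariates enter is often read as a ranking. With correlated covariates, a covariate can enter and leave many times. The ranking is then ambiguous and the path can be very long.

Kim and Jeon [2014] proposed the weighted Mnet penalty for correlated covariates, and Kim [2014] extended it to twice differentiable convex losses. Its weights are the absolute row sums of the correlation matrix, or of the Hessian. They were chosen to turn the ridge term into a Laplacian penalty.

These weights have a second property that seems not to have been used. Dividing each row of the correlation matrix by its weight gives a contraction in the maximum norm. So the ridge parameter is measured on a scale that does not depend on the design or the dimension. This suggests a question: *is there a universal value of the ridge parameter above which the path is simple for all data, and what happens below it?* For the unweighted elastic net, no ridge parameter makes all paths nested.

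We prove the following results.

- The universal value exists and is $2$, once the concavity of the MCP is subtracted. At and above it, the selected models are nested and the strong screening rule is safe.
- At every smaller positive margin, the worst-case number of segments is $2^{p-\Theta(\sqrt p)}$. Both the upper and the lower bound have a correction of order $\sqrt p$.
- For $p$ covariates, nestedness first fails at distance $\exp\{-\Theta(\sqrt{\log p})\}$ below $2$. We find the constant in the exponent.

## 1.2 Outline of the paper

Chapter 2 reviews earlier work. Chapter 3 defines the path and states the results. Chapter 4 has concluding remarks, and the proofs are in the Appendix.

# Chapter 2. Literature Review: Solution Paths of Penalized Methods

## 2.1 Length of the path

Efron et al. [2004] computed the piecewise linear LASSO path by the LARS algorithm, and Zhang [2010] gave a path algorithm for the MCP. Mairal and Yu [2012] proved that the longest LASSO path has exactly $(3^p+1)/2$ segments. Their example has no ridge term and its columns have very different norms. Dragović and Gajić [2024] showed that standardization excludes some sign transitions. Li and Singer [2018] proved a polynomial bound for randomly perturbed designs.

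Exponential examples for related problems were given by Murty [1978], Fathi [1979] and Gärtner et al. [2012]. One step of our lower bound uses Murty's triangular matrix. The difficulty here is to embed it in a correlation matrix whose own row sums determine the penalty, and to do so for every margin below $2$.

## 2.2 Conditions for nested paths

The usual sufficient conditions restrict the design. Examples are the positive cone condition of Efron et al. [2004] and diagonal dominance of the inverse Gram matrix (Tibshirani and Taylor [2011]). Tibshirani et al. [2012] derived the strong rules from a unit bound on the slopes of the scores. They showed that the bound holds under diagonal dominance and can fail in general. Lee and Breheny [2015] gave strong rules for nonconvex penalties, which also require a check for violations.

Theorem 1 below is a unit slope bound. For the squared loss with the $l_1$ penalty, it can also be deduced from the diagonal dominance condition. Our main results are Theorems 2 and 3.

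## 2.3 The weighted Mnet penalty

The elastic net of Zou and Hastie [2005] adds a ridge term to the LASSO, and the Mnet of Huang et al. [2010] adds one to the MCP. The weighted Mnet weights both terms. After rescaling, its ridge term with parameter $\lambda$ is equivalent to the Laplacian penalty of Huang et al. [2011] with parameter $\lambda/(1+\lambda)$. This is exact for the squared loss, and holds for the quadratic approximation of a general loss (Kim [2014]). To our knowledge, the length of its path has not been studied.

# Chapter 3. Theoretical Properties: The Path of the Weighted Mnet

## 3.1 Definition of the path

Let $\mathcal L(\beta)=\sum_{i=1}^nl(y_i,\mathbf x_i'\beta)/n$ be convex and twice differentiable, with Hessian entries $h_{jk}(\beta)$. Let $J_{\lambda_1}(x)=\int_0^x(\lambda_1-u/a)_+du$ be the MCP, where $a=\infty$ gives the $l_1$ penalty. For positive weights $w_j$, the weighted Mnet estimator is $1+\lambda$ times the minimizer of

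$$
\mathcal L(\beta)+\sum_{j=1}^pJ_{\lambda_1}\{(1+\lambda)w_j|\beta_j|\}+\frac\lambda2\sum_{j=1}^pw_j\beta_j^2. \tag{3.1}
$$

The ridge term is normalized as in Theorem 1 of Kim [2014]. Put

$$
t=(1+\lambda)\lambda_1,\qquad \kappa_j=\frac{(1+\lambda)^2w_j}{a},\qquad \kappa=\max_j\kappa_j,\qquad \mu=\lambda-\kappa .
$$

The derivative of the penalty in $|\beta_j|$ is $w_j\{\lambda|\beta_j|+(t-\kappa_j|\beta_j|)_+\}$. Hence, for $t>0$, the penalty is strictly convex exactly when $\mu>0$. We call $\mu$ the *convexity margin* and assume throughout that it is positive.

Then (3.1) has a unique minimizer $\beta(t)$, which is continuous in $t\ge0$. Define the scores $c_j(t)=-\nabla_j\mathcal L(\beta(t))/w_j$. The necessary and sufficient optimality conditions are $\beta_j=T_j(c_j,t)$, where

$$
T_j(c,t)=\operatorname{sign}(c)\min\left\{\frac{(|c|-t)_+}{\lambda-\kappa_j},\ \frac{|c|}{\lambda}\right\}. \tag{3.2}
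$$

The path is *nested* if $\beta_j(t')\neq0$ implies $\beta_j(t)\ne0$ for all $0<t<t'$.

By a *standardized least squares problem* we mean that $\mathcal L(\beta)=\sum_i(y_i-\mathbf x_i'\beta)^2/(2n)$, that $A=(a_{jk})=\mathbf X'\mathbf X/n$ has unit diagonal, and that $w_j=\sum_k|a_{jk}|$.

## 3.2 Nested paths for twice differentiable losses

We use the following condition.

**A1** For all $j$ and all $\beta$ in a convex set containing the path, $\sum_k|h_{jk}(\beta)|\le Kw_j$.

Every standardized least squares problem satisfies A1 with $K=1$. So does logistic regression with $w_j=\sum_{i,k}|x_{ij}x_{ik}|/(4n)$. For nonnegative covariates, these are the Hessian weights of Kim [2014] at the initial estimator $0$.

**Theorem 1** *Assume A1 and $\mu\ge2K$. Then $|c_j(t)-c_j(t')|\le|t-t'|$ for all $j,t,t'$. The path is nested, no coefficient changes sign, and for $t<t'$,*

$$
|c_j(t')|\le2t-t'\quad\Longrightarrow\quad\beta_j(t)=0. \tag{3.3}
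$$

Thus a path algorithm needs no deletion step, and the sequential strong rule (3.3) needs no check. The theorem allows $p>n$ and identical covariates.

**Remark.** The weights are essential. Take $d$ orthonormal covariates and one more that has correlation $1/(2\sqrt d)$ with each. The last entry of $(A+\lambda I)^{-1}\mathbf 1$ has the sign of $1-\sqrt d/\{2(1+\lambda)\}$. By Lemma 3 in the Appendix, the unweighted elastic net therefore has a non-nested path for some response once $d>4(1+\lambda)^2$.

## 3.3 The phase transition

Fix $0\le\kappa<\lambda$. For each design we take $a=(1+\lambda)^2\max_jw_j/\kappa$, so that the margin is the same for all designs. Let $N(p)$ be the largest number of linear segments of the path over all standardized least squares problems with $p$ covariates and any sample size.

**Theorem 2** *(i) If $\mu\ge2$, then $N(p)=2p+1$ for $\kappa>0$ and $N(p)=p+1$ for $\kappa=0$.*

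*(ii) If $0<\mu<2$, there are positive constants $C_1,C_2$, depending only on $\lambda$ and $\kappa$, such that for all large $p$,*

$$
2^{\,p-C_1\sqrt p}\le N(p)\le2^{\,p-C_2\sqrt p}.
$$

At fixed margin there is no intermediate regime. Just below the threshold, a single path can run through every subset of a set containing all but $O(\sqrt p)$ of the covariates. For $\kappa=0$, the threshold corresponds to the Laplacian parameter $2/3$.

The lower bound carries over to classification losses, including the logistic and exponential losses.

**Corollary 1** *Let $l(y,u)=\phi(yu)$ for $y=\pm1$, where $\phi$ is convex and twice continuously differentiable, $\phi'(0)\ne0$ and $\phi''(0)>0$. Use the weights $w_j=\sum_k|h_{jk}(0)|$. If $0<\mu<2$ and $K>1$, then for all large $p$ some data set satisfies A1 and has at least $2^{p-C_1\sqrt p}$ different supports on its path.*

Hence the factor $2$ in Theorem 1 cannot be reduced for any of these losses.

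## 3.4 The critical margin in finite dimensions

Now fix $\kappa\ge0$ and let $\lambda=\kappa+\mu$ vary. Let $\mu_p$ be the supremum of the margins for which some standardized least squares problem with $p$ covariates has a non-nested path.

**Theorem 3** *Let $\gamma=2$ if $\kappa=0$ and $\gamma=1$ if $\kappa>0$. As $p\to\infty$,*

$$
2-\mu_p=2^{-(1+o(1))\sqrt{\gamma\log_2p}}.
$$

So $\mu_p$ approaches $2$ more slowly than any power of $1/p$. The two cases differ because the weighted MCP attains its full concavity only at covariates of maximal weight.

# Chapter 4. Concluding remarks

The weights of the weighted Mnet give a guarantee on the whole path that needs no condition on the correlations. The guarantee holds in all dimensions exactly when the convexity margin is at least $2$. Below this value, we determined the logarithm of the worst-case path length up to the constant in its second term.

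These are worst-case results. The long paths use finely tuned correlations, and we make no claim that a margin of $2$ is best for prediction. We have not determined whether $\{p-\log_2N(p)\}/\sqrt p$ converges.

# Appendix

For least squares problems, write $w=(w_1,\dots,w_p)'$ and

$$
z=\mathbf X'\mathbf y/n,\quad W=\operatorname{diag}(w_j),\quad P=W^{-1}A,\quad G=A+\operatorname{diag}\{(\lambda-\kappa_j)w_j\},\quad \Omega=\sum_jw_j .
$$

Then $c=W^{-1}z-P\beta$. If $A$ is positive definite, every $z$ arises from some data set. By (3.2), a vector $\beta\ge0$ with $\kappa\|\beta\|_\infty\le t$ equals $\beta(t)$ if and only if

$$
(z-G\beta)_j=tw_j\ \text{ when }\beta_j>0,\qquad |(z-G\beta)_j|\le tw_j\ \text{ when }\beta_j=0. \tag{A.1}
$$

## Proof of Theorem 1

The function $T_j$ is $1/\mu$-Lipschitz in each argument. By the mean value theorem and A1,

$$
\|c(t)-c(t')\|_\infty\le K\|\beta(t)-\beta(t')\|_\infty\le\frac K\mu\left\{\|c(t)-c(t')\|_\infty+|t-t'|\right\}.
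$$

Since $K/\mu\le1/2$, the slope bound follows. Hence $|c_j(t)|-t$ is nonincreasing. As $\beta_j(t)\ne0$ exactly when this quantity is positive, the path is nested, and by continuity no coefficient changes sign. The hypothesis of (3.3) gives $|c_j(t)|\le(2t-t')+(t'-t)=t$. ∎

## Proof of Theorem 2(i)

By Theorem 1, both $|c_j(t)|-t$ and $\kappa_j|c_j(t)|-\lambda t$ are nonincreasing. So each coordinate changes its linear branch in (3.2) at most twice, and at most once if $\kappa=0$. Between changes the optimality conditions are linear and the path is affine.

For $A=I$, the breakpoints are $|z_j|$ and, if $\kappa>0$, also $\kappa|z_j|/\lambda$. These are distinct for generic $z$. ∎

## Proof of the lower bound in Theorem 2(ii)

We use $O(\sqrt p)$ covariates to cancel almost all of the effect of $t$ on the others. The others can then be steered by very small correlations.

*Step 1: the design.* Since $\mu<2$, we can fix $L\ge2$ with

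$$
V=\sum_{i=1}^{L-1}\mu^{-i}+\frac{\mu^{1-L}}{1+\mu}>1 .
$$

Let $R$ be a large integer. The choice of $R$ and all implied constants depend only on $\lambda,\kappa,L$. Let $s=\lceil\sqrt p\rceil\ge R$ and $\rho=s^{-1}R^{-1/4}$, and let $e_0,\dots,e_{L+1}$ be orthonormal. Divide the covariates into blocks and attach a vector $f_j$ to each.

| Block | Size | $f_j$ |
|---|---|---|
| $B_0$ | $sR^2$ | $R^{-3/2}e_0$ |
| $B_\ell$, $1\le\ell<L$ | $sR^{2\ell}$ | $R^{-\ell-1/2}(e_\ell-e_{\ell+1})$ |
| $B_L$ | $sR^{2L}$ | $R^{-L-1/2}e_L+R^{-L}e_{L+1}$ |
| $\mathcal U=\{1,\dots,m\}$ | the rest | $\rho(e_1+\eta_je_0)$ |

Thus $p-C_1\sqrt p\le m\le s^2$. Put $a_{jj}=1$, and put $a_{jk}=f_j'f_k$ for $j\ne k$ unless both indices are in $\mathcal U$. The remaining entries and the $\eta_j$ are chosen in Step 3. They do not affect the rows indexed by $\mathcal D=B_1\cup\dots\cup B_L$.

*Step 2: the blocks in $\mathcal D$.* For $j\in B_\ell$ with $1\le\ell<L$, row $j$ of $A$ is constant on $B_{\ell+1}$, with sum $-s$. The other entries have absolute sum at most $4s/R$. Indeed, the diagonal contributes $1$ and $B_\ell$ at most $2s/R$. The remaining contribution is $s/R^2$ from $B_{\ell-1}$ if $\ell\ge2$, and at most $sR^{-7/4}$ from $\mathcal U$ if $\ell=1$.

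For $j\in B_L$, the row is the constant $R^{-2L}$ on $B_L$, with sum $s$, plus a remainder. The remainder is nonnegative on $B_L$ and has absolute sum at most $4s/R$. Hence

$$
s\le w_j\le s(1+4/R),\qquad j\in\mathcal D .
$$

Let $w^*=\max_{j\in\mathcal D}w_j$. Step 3 will show that this is the largest of all the weights, so $\kappa_j=\kappa w_j/w^*$. In the maximum row sum norm,

$$
W_{\mathcal D\mathcal D}^{-1}G_{\mathcal D\mathcal D}=\mu I+P_0+O(1/R).
$$

Here $(P_0x)_j$ is minus the average of $x$ over $B_{\ell+1}$ when $j\in B_\ell$ and $\ell<L$. It is the average over $B_L$ when $j\in B_L$. Back substitution shows that $(\mu I+P_0)^{-1}$ has norm $O(1)$, and that $(\mu I+P_0)^{-1}\mathbf 1$ equals $V$ on $B_1$. Therefore $v=G_{\mathcal D\mathcal D}^{-1}w_{\mathcal D}$ equals $V+O(1/R)$ on $B_1$.

All columns of $A_{\mathcal D\mathcal U}$ equal one vector $b$, which is $\rho R^{-3/2}$ on $B_1$ and zero elsewhere. Since $f_j'f_j<1$ outside $\mathcal U$, we have $A_{\mathcal D\mathcal D}\succ0$ and $G_{\mathcal D\mathcal D}\succeq\mu sI$. So

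$$
\omega:=b'v=R^{1/4}\{V+O(1/R)\},\qquad \zeta:=b'G_{\mathcal D\mathcal D}^{-1}b,\qquad 0\le m\zeta\le R^{-3/2}/\mu .
$$

*Step 3: the remaining entries.* Let $d=1-\zeta+\omega(\lambda-\kappa\omega/w^*)$. This is positive because $0<\omega\le s$ for large $R$. For small $\varepsilon>0$, set

$$
a_{jk}=\zeta+2d\,\varepsilon^{|j-k|},\qquad j\ne k\in\mathcal U .
$$

These entries sum to at most $1/2$ in each row. If $\eta_j\ge0$, then

$$
w_j=1+R^{1/4}(1+\eta_j)+\sum_{k\in\mathcal U\setminus\{j\}}a_{jk},\qquad j\in\mathcal U.
$$

Choose $\eta_j$ so that the right side is exactly $\omega-\varepsilon^j$. Then $\eta_j=V-1+O(R^{-1/4})$, which lies in $(0,V)$ for large $R$. This is where $V>1$ is used.

The weights on $\mathcal U$ are at most $\omega\le s$. Those on $B_0$ are at most $1+s/R+VsR^{-7/4}\le s$. So $w^*$ is the largest weight.

To see that $A$ is positive definite, subtract the Gram matrix $(f_j'f_k)$. The difference is block diagonal, and outside $\mathcal U$ it is diagonal and positive. On $\mathcal U$ we have $A_{\mathcal U\mathcal U}\succeq I/2$, while the Gram block has trace at most $(1+V^2)R^{-1/2}<1/2$.

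*Step 4: a system with $2^m$ supports.* The Schur complement $S=G_{\mathcal U\mathcal U}-\zeta\mathbf 1\mathbf 1'$ has off-diagonal entries $2d\varepsilon^{|j-k|}$. Its diagonal entries tend to $d$ as $\varepsilon\to0$. If $\beta_j=\varepsilon^jx_j/d$ on $\mathcal U$, then

$$
(S\beta_{\mathcal U})_j=\varepsilon^j(M_\varepsilon x)_j,
$$

where $M_\varepsilon$ tends to the matrix $M_0$ of Murty [1978], with $1$ on the diagonal, $2$ below it and $0$ above it. For $B\subset\mathcal U$, consider the system

$$
\begin{aligned}
x_j>0,\quad &(M_\varepsilon x)_j=\tau-2^{-j}&& (j\in B),\\
x_j=0,\quad &(M_\varepsilon x)_j>\tau-2^{-j}&& (j\in\mathcal U\setminus B).
\end{aligned} \tag{A.2}
$$

Take $u_{m+1}\in(0,2^{-m})$. Going backwards, put $u_j=2^{1-j}-u_{j+1}$ for $j\in B$ and $u_j=u_{j+1}$ otherwise. Then $u_j\in(2^{-j},2^{1-j})$ in the first case and $u_j\in(0,2^{-j})$ in the second. With $x_j=(u_j-2^{-j})_+$, we have $u_{j+1}=u_j-2x_j$. So $x$ solves (A.2) for $\varepsilon=0$ and $\tau=u_1\in(0,1)$.

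The principal submatrices of $M_0$ are invertible and the inequalities are strict. Hence we can fix $\varepsilon>0$ so that, for every $B$, (A.2) has a bounded solution for all $\tau$ in some open subinterval of $(0,1)$.

*Step 5: the response.* For a large $t_1$, let

$$
z_{B_0}=0,\qquad z_{\mathcal D}=t_1w_{\mathcal D}+\sqrt{t_1}\,G_{\mathcal D\mathcal D}\mathbf 1,\qquad z_j=t_1w_j+\sqrt{t_1}\,b'\mathbf 1-(\varepsilon/2)^j\quad(j\in\mathcal U).
$$

Given a solution of (A.2), define $\beta_{\mathcal U}$ as in Step 4 and put

$$
t=t_1+\tau,\qquad \beta_{B_0}=0,\qquad \beta_{\mathcal D}=\sqrt{t_1}\,\mathbf 1-\tau v-G_{\mathcal D\mathcal D}^{-1}G_{\mathcal D\mathcal U}\beta_{\mathcal U}.
$$

Then $(z-G\beta)_{\mathcal D}=tw_{\mathcal D}$. Since $\omega-w_j=\varepsilon^j$ on $\mathcal U$,

$$
(z-G\beta)_j-tw_j=\varepsilon^j\{\tau-2^{-j}-(M_\varepsilon x)_j\},\qquad j\in\mathcal U .
$$

This is zero on $B$ and negative on $\mathcal U\setminus B$. It is bounded independently of $t_1$, and so is $(z-G\beta)_{B_0}$.

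For large $t_1$, therefore, $\beta_{\mathcal D}>0$, $\kappa\|\beta\|_\infty<t$, and (A.1) holds with strict inequalities. So every set $\mathcal D\cup B$ is the support of $\beta(t)$ on an open interval. A segment has the same support at all but finitely many of its points. Hence there are at least $2^m$ segments. ∎

## Proof of the upper bound in Theorem 2(ii)

Here $C$ denotes constants depending only on $\lambda$ and $\kappa$. Let $\pi_j=w_j/\Omega$, and let $\|\cdot\|_1,\|\cdot\|_2$ be the norms of $L^1(\pi),L^2(\pi)$. The operator $P$ is a contraction on $L^1(\pi)$ and in the maximum norm. On $L^2(\pi)$ it is self-adjoint, with spectrum in $[0,1]$.

We have $1\le w_j\le p$. With $\sigma_k=\operatorname{sign}(a_{jk})$, the Cauchy–Schwarz inequality gives $w_j^2=(A\sigma)_j^2\le a_{jj}\,\sigma'A\sigma\le\Omega$. Therefore

$$
p^{-2}\le\pi_j\le p^{-1/2},\qquad \|x\|_\infty\le p\|x\|_2. \tag{A.3}
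$$

Let $\Theta_j=\{\pm1,\pm\lambda/\kappa_j\}$, or $\{\pm1\}$ if $\kappa=0$. For $\theta\in\Theta_j$, put $r_{j\theta}(t)=c_j(t)-\theta t$. Since $\kappa_j\ge\kappa/p$, we have $1\le|\theta|\le Cp$. For $t\ge0$, formula (3.2) can be written as

$$
T_j(c,t)=\text{a linear function of }(c,t)+\sum_{\theta\in\Theta_j}\alpha_{j\theta}(c-\theta t)_+,\qquad|\alpha_{j\theta}|\le1/\mu. \tag{A.4}
$$

The *state* at $t>0$ is the set of pairs $(j,\theta)$ with $r_{j\theta}(t)>0$. In a given state, $\beta=\Lambda c-tg$, where $\Lambda$ is diagonal with entries in $[0,1/\mu]$ and $\|g\|_\infty\le1/\mu$. Thus

$$
(I+P\Lambda)c(t)=W^{-1}z+tPg. \tag{A.5}
$$

Linear interpolation between two solutions with the same state gives a solution with that state. So each state occupies an interval on which the path is affine, and it suffices to count states.

If $x+P\Lambda x=f$, taking the inner product with $\Lambda x$ gives $\mu\|\Lambda x\|_2\le\|f\|_2$. Hence $(I+P\Lambda)^{-1}$ has norm at most $1+1/\mu$ on $L^2(\pi)$. By (A.5),

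$$
\|\dot c(t)\|_2+\|\dot\beta(t)\|_2\le C \tag{A.6}
$$

except at finitely many points. By (A.3), all the $r_{j\theta}$ are Lipschitz with a constant $\Gamma\le Cp$.

Apply Lemma 1 below with $t_0=0$ and $\delta=\min\{1,\mu/(2\kappa)\}$, where $\delta=1$ if $\kappa=0$. Fix one of the resulting intervals $I$. Distinct elements of $\Theta_j$ differ by at least $2\delta$. So, for each $j$, at most one $r_{j\theta}$ has a zero in $I$. Call it $r_j$, choosing arbitrarily if there is none. On $I$, the state is determined by which of $r_1,\dots,r_p$ are positive.

Take $\epsilon$ from Lemma 2 below and let $k=\lceil\epsilon\sqrt p/2\rceil$. For $t\ge0$, let $\psi(t)$ be the $k$th largest of the numbers $|r_j(t)|$. Lemma 2 and the pigeonhole principle give

$$
\max\{\psi(t),\psi(t')\}\ge\epsilon|t-t'|/2 .
$$

In particular, the continuous function $\psi$ tends to infinity and has a minimizer $t_0\ge0$. Then $\psi(t)\ge\epsilon|t-t_0|/2$ for all $t$.

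Apply Lemma 1 again, with this $t_0$ and $\delta=\epsilon/2$. On each resulting interval $I'$, at least $k$ of the $r_j$ have no zero. So $I\cap I'$ carries at most $2^{p-k}$ states. Allowing one more state for $t_0$ and summing over $I$,

$$
N(p)\le Cp^4\left(1+Cp^42^{p-k}\right)\le Cp^8\,2^{\,p-\epsilon\sqrt p/2}.
$$

This proves the bound with $C_2=\epsilon/4$. ∎

**Lemma 1** *Let $t_0\ge0$ and $0<\delta\le1$. The set $(0,\infty)\setminus\{t_0\}$ can be divided into at most $Cp^4/\delta$ intervals with the following property. If $|r_{j\theta}(t)|\ge\delta|t-t_0|$ at one point of an interval, then $r_{j\theta}$ has no zero in that interval.*

*Proof.* Let $q(t)=\{c(t)-c(t_0)\}/(t-t_0)$. Fix $t$ in the interior of a state interval, with corresponding $\Lambda$ and $g$, and put $\xi=\beta(t_0)-\Lambda c(t_0)+t_0g$. By (A.5),

$$
q(t)=(I+P\Lambda)^{-1}P\{g+\xi/(t-t_0)\},\qquad\text{so}\qquad \|\dot q(t)\|_\infty\le\frac{Cp\|\xi\|_\infty}{(t-t_0)^2}.
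$$

By (A.4), the pair $(j,\theta)$ contributes to $\xi_j$ only if exactly one of $r_{j\theta}(t)$ and $r_{j\theta}(t_0)$ is positive. In that case $|r_{j\theta}(t_0)|\le\Gamma|t-t_0|$, and the contribution has absolute value at most $|r_{j\theta}(t_0)|/\mu$. Hence

$$
\int\|\dot q(t)\|_\infty dt\le Cp\sum_{j,\theta}\int_{\Gamma|t-t_0|\ge|r_{j\theta}(t_0)|}\frac{|r_{j\theta}(t_0)|}{(t-t_0)^2}\,dt\le Cp\cdot4p\cdot2\Gamma\le Cp^3 .
$$

Let $\chi_{j\theta}(t)$ be the truncation to $[-1,1]$ of

$$
\frac{r_{j\theta}(t)}{t-t_0}=\frac{r_{j\theta}(t_0)}{t-t_0}+\{q_j(t)-\theta\}.
$$

The second term is bounded by $\Gamma$. So truncating the first term at $\pm(\Gamma+1)$ does not change $\chi_{j\theta}$. The first term is monotone on each side of $t_0$, so $\chi_{j\theta}$ has variation at most $Cp^3$ on each side.

The sum of all these variations is at most $Cp^4$. Divide each side into intervals on which the summed variation is at most $\delta/2$. If $|\chi_{j\theta}|\ge\delta$ at one point of such an interval, it cannot vanish there. ∎

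**Lemma 2** *There is $\epsilon=\epsilon(\lambda,\kappa)\in(0,1/4)$ with the following property. Choose any $\theta_j\in\Theta_j$ and put $r_j=r_{j\theta_j}$. For any distinct $t,t'\ge0$, the set*

$$
\mathcal M=\{j:|r_j(t)|+|r_j(t')|\ge\epsilon|t-t'|\}
$$

*has at least $\epsilon\sqrt p$ elements.*

*Proof.* By (A.3), it suffices to show that $\pi(\mathcal M)\ge\epsilon$. Suppose not. Let $v=\{\beta(t)-\beta(t')\}/(t-t')$, so that $\|v\|_2\le C$ by (A.6).

The difference quotient of $c$ is $-Pv$, and $T_j$ is positively homogeneous and $1/\mu$-Lipschitz in its first argument. Hence, for $j\notin\mathcal M$,

$$
|(Pv)_j+\theta_j|\le\epsilon,\qquad|v_j-T_j(\theta_j,1)|\le\epsilon/\mu. \tag{A.7}
$$

The first inequality gives

$$
\|v\|_1\ge\|Pv\|_1\ge(1-\epsilon)^2>1/2. \tag{A.8}
$$

Now $T_j(\theta_j,1)$ is $0$ if $|\theta_j|=1$ and is $\theta_j/\lambda$ otherwise. Let $\Pi$ be the coordinate projection onto $\{j\notin\mathcal M:|\theta_j|>1\}$, and put $u=\Pi v$ and $Q=\Pi P\Pi$. By (A.7) and Cauchy–Schwarz,

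$$
\|v-u\|_1\le\sqrt\epsilon\,\|v\|_2+\epsilon/\mu\le C\sqrt\epsilon,\qquad\|\Pi(\lambda I+P)v\|_1\le C\epsilon .
$$

Thus $f=(\lambda I+Q)u=\Pi(\lambda I+P)v-\Pi P(v-u)$ satisfies $\|f\|_1\le C\sqrt\epsilon$.

The operator $I-Q$ has norm at most $2$ on $L^1(\pi)$ and at most $1$ on $L^2(\pi)$. Iterating $u=\{f+(I-Q)u\}/(1+\lambda)$ a total of $i$ times gives

$$
\|u\|_1\le2^i\|f\|_1+(1+\lambda)^{-i}\|u\|_2\le C\{2^i\sqrt\epsilon+(1+\lambda)^{-i}\}.
$$

Choosing first $i$ large and then $\epsilon$ small makes $\|v\|_1<1/2$. This contradicts (A.8). ∎

## Proof of Corollary 1

Take $A$ and $z$ from the proof of the lower bound. For small $\alpha>0$, let $\nu=-\alpha z/\phi'(0)$. Use $2p$ observations with

$$
y_i\mathbf x_i=\nu\pm\sqrt p\,\{A/\phi''(0)-\nu\nu'\}^{1/2}e_k,\qquad k=1,\dots,p,
$$

where $e_k$ is the $k$th coordinate vector. The covariates stay bounded as $\alpha\to0$. At $\beta=0$, the gradient of $\mathcal L$ is $-\alpha z$ and its Hessian is $A$.

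Comparing (3.1) with its value at $0$ shows that the whole path $\beta^\alpha(\cdot)$ lies in a ball of radius $O(\alpha)$ around $0$. So A1 holds for small $\alpha$.

Moreover, $\alpha^{-1}\nabla\mathcal L(\alpha\beta)\to A\beta-z$ locally uniformly. By homogeneity of (3.2) and uniqueness, $\beta^\alpha(\alpha t)/\alpha$ converges to the least squares solution at $t$, and the rescaled scores converge too. At the points found in Step 5, $|c_j(t)|\ne t$ for every $j$. Hence all $2^m$ supports persist for small $\alpha$. ∎

## Proof of Theorem 3

Write $\Delta=2-\mu$. Implied constants may depend on $\kappa$.

*A non-nested path needs many covariates.* Suppose that the path is not nested. Then $\Delta>0$ by Theorem 1, and we may assume that $\Delta$ is small. For some $j$ and $t<t'$, we have $|c_j(t)|\le t$ and $|c_j(t')|>t'$. So, on some state interval, $\|\dot\beta\|_\infty\ge\|\dot c\|_\infty>1$.

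Let $u=\dot\beta/\|\dot\beta\|_\infty$ on this interval, and change the signs of covariates so that $u\ge0$. If $u_j>0$, then either $(\lambda-\kappa_j)\dot\beta_j+(P\dot\beta)_j=\pm1$ or $\lambda\dot\beta_j+(P\dot\beta)_j=0$. In both cases,

$$
-(Pu)_j\ge(\lambda-\kappa_j)u_j-1\ge\mu u_j-1. \tag{A.9}
$$

For $0\le x<1$, let $E_x=\{j:u_j\ge1-x\}$ and $F(x)=\sum_{j\in E_x}w_j$. We always have $\Omega/F(0)\le p^2$. If $\kappa>0$, then (A.9) at $j\in E_0$ gives $\kappa_j\ge\kappa-\Delta\ge\kappa/2$. So $w_j$ is at least half the largest weight. In either case,

$$
\Omega/F(0)\le2p^\gamma. \tag{A.10}
$$

For $j\in E_x$, (A.9) gives

$$
\sum_k(|P_{jk}|+P_{jk}u_k)\le2x+\Delta .
$$

Every summand is nonnegative. Hence the positive entries of row $j$ sum to at most $2x+\Delta$. For $0<y<1$, its entries outside $E_y$ have absolute sum at most $(2x+\Delta)/y$. Multiplying by $w_j$ and summing over $E_x$,

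$$
\mathbf 1_{E_x}'A\mathbf 1_{E_x}\le(2x+\Delta)F(x),\qquad-\mathbf 1_{E_x}'A\mathbf 1_{E_y}\ge\{1-(2x+\Delta)(2+1/y)\}F(x).
$$

Fix $R>2$ and take $y=Rx$. Put $x_0=2\Delta/(R-2)$ and $x_1=(R-2)/\{4R(R+2)\}$. For $x_0\le x\le x_1$, the factor in braces is at least $(R-2)/(4R)$. The Cauchy–Schwarz inequality for the form $A$ then gives

$$
F(Rx)\ge C_R\,x^{-2}F(x),\qquad C_R>0.
$$

Apply this at $x=x_1R^{-i}$ for $0\le i\le k=\lfloor\log_R(x_1/x_0)\rfloor$. It yields $\Omega/F(0)\ge R^{k^2-O_R(k)}$. Since $k=\log_R(1/\Delta)+O_R(1)$, (A.10) implies

$$
\log_2(1/\Delta)\le\sqrt{\gamma\log_2R\cdot\log_2p}+O_R(1).
$$

As $R>2$ is arbitrary, $2-\mu_p\ge2^{-(1+o(1))\sqrt{\gamma\log_2p}}$.

*A matching example.* For large $L$, take $\Delta=L^22^{-L}$ and $s=2^{L+2}$. Put

$$
\epsilon_\ell=2^\ell/s\quad(0\le\ell\le L),\qquad M_0=s^2,\qquad M_{\ell+1}=\frac{M_\ell}{\epsilon_\ell\epsilon_{\ell+1}}\quad(0\le\ell<L).
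$$

Then $M_L=2^{L^2+O(L)}$. Let block $B_\ell$ have size $n_\ell=\lceil\sqrt{M_\ell}\rceil$ if $\kappa=0$, and $n_\ell=(1+6\epsilon_\ell)M_\ell/s$ if $\kappa>0$. These are integers with $\sqrt{M_\ell}\le n_\ell\le3\epsilon_\ell M_\ell$. For $j\in B_\ell$, let

$$
f_j=\sqrt{\epsilon_\ell M_\ell}\,(e_\ell-e_{\ell+1})/n_\ell,
$$

with the sign reversed for $\ell=0$, where the $e_\ell$ are orthonormal. Put $a_{jj}=1$ and $a_{jk}=f_j'f_k$ for $j\ne k$. Since $f_j'f_j\le1/2$, the matrix $A$ is positive definite.

For $j\in B_\ell$ with $\ell<L$, the entries of row $j$ on $B_{\ell+1}$ have absolute sum $M_\ell/n_\ell$. They are positive for $\ell=0$ and negative otherwise. For every $\ell\le L$, the other entries have absolute sum at most

$$
(n_\ell+2\epsilon_\ell M_\ell+M_{\ell-1})/n_\ell\le6\epsilon_\ell M_\ell/n_\ell,
$$

where $M_{-1}=0$. If $\kappa>0$, all weights are therefore at most $s$, and those in $B_\ell$ with $\ell<L$ are at least $s/(1+6\epsilon_\ell)$. So, for every $\kappa\ge0$, we have $\lambda-\kappa_j=\mu+O(\epsilon_\ell)$ on these blocks.

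Let $v=G^{-1}w$, so that $(\lambda-\kappa_j)v_j+(Pv)_j=1$. Then $\|v\|_\infty\le1/(\mu-1)\le2$. By symmetry, $v$ has a constant value $v_\ell$ on $B_\ell$, and

$$
\mu v_0=1-v_1+O(\epsilon_0),\qquad\mu v_\ell=1+v_{\ell+1}+O(\epsilon_\ell)\quad(1\le\ell<L).
$$

Since $L\Delta\to0$, we have $\mu^{-\ell}\le2^{1-\ell}$ for $\ell\le L$. Iterating the second relation gives

$$
v_1=\frac1{\mu-1}+O(L2^{-L})\ge1+\Delta-O(L2^{-L}).
$$

Hence $v_0<0$ for large $L$, and Lemma 3 gives a non-nested path.

The example has $2^{L^2/\gamma+O(L)}$ covariates. We may add orthogonal covariates with $z_j=0$. So, for a given $p$, we can take $L=\sqrt{\gamma\log_2p}-O(1)$, and then $2-\mu_p\le L^22^{-L}$. ∎

**Lemma 3** *Let $A$ be positive definite and let the weights be any positive numbers with $\mu>0$. If $v=G^{-1}w$ has a negative entry, then some response gives a non-nested path.*

*Proof.* Put $\beta^0_j=0$ if $v_j<0$ and $\beta^0_j=1$ otherwise. Take $t_1>\kappa$ and $z=G\beta^0+t_1w$. By (A.1), $\beta(t_1+\tau)=\beta^0-\tau v$ for small $\tau\ge0$. A covariate with $v_j<0$ is thus selected at $t_1+\tau$ for small $\tau>0$, but not at $t_1$. ∎

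# References

V. Dragović and B. Gajić. Complexity of Lasso with normalized data, geometry and combinatorics. arXiv:2407.08058, 2024.

B. Efron, T. Hastie, I. Johnstone, and R. Tibshirani. Least angle regression. *Annals of Statistics*, 32:407–499, 2004.

Y. Fathi. Computational complexity of LCPs associated with positive definite symmetric matrices. *Mathematical Programming*, 17:335–344, 1979.

B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3:168–195, 2012.

J. Huang, P. Breheny, S. Ma, and C.-H. Zhang. The Mnet method for variable selection. Technical report, University of Iowa, 2010.

J. Huang, S. Ma, H. Li, and C.-H. Zhang. The sparse Laplacian shrinkage estimator for high-dimensional regression. *Annals of Statistics*, 39:2021–2046, 2011.

J. Kim. *Weighted Mnet Penalty for Twice Differentiable Convex Losses on High Dimensions*. PhD thesis, Seoul National University, 2014.

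Y. Kim and J. Jeon. Weighted Mnet penalty for highly correlated. Manuscript, Seoul National University, 2014. As cited in Kim [2014].

S. Lee and P. Breheny. Strong rules for nonconvex penalties and their implications for efficient algorithms in high-dimensional regression. *Journal of Computational and Graphical Statistics*, 24:1074–1091, 2015.

Y. Li and Y. Singer. The well tempered Lasso. arXiv:1806.03190, 2018.

J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *International Conference on Machine Learning*, 2012.

K.G. Murty. Computational complexity of complementary pivot methods. *Mathematical Programming Study*, 7:61–73, 1978.

R. Tibshirani, J. Bien, J. Friedman, T. Hastie, N. Simon, J. Taylor, and R.J. Tibshirani. Strong rules for discarding predictors in lasso-type problems. *Journal of the Royal Statistical Society, Ser. B*, 74:245–266, 2012.

R.J. Tibshirani and J. Taylor. The solution path of the generalized lasso. *Annals of Statistics*, 39:1335–1371, 2011.

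C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics*, 38:894–942, 2010.

H. Zou and T. Hastie. Regularization and variable selection via the elastic net. *Journal of the Royal Statistical Society, Ser. B*, 67:301–320, 2005.
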